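\documentclass[12pt]{article}
\usepackage[a4paper, total={6in, 9.5in}]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\ts}{\theta^{\ast}}
\newcommand{\mle}{\widetilde{\theta}}
\newcommand{\idc}[1]{\widehat{\theta}^{(#1)}}

\begin{document}

\title{Iterative Distributed Multinomial Regression:\\
A Short Proof of Asymptotic Efficiency}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short proof of the theorem of Fan, Okar, and Shi
that their iterative distributed computing (IDC) estimator of the
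multinomial logit model differs from the maximum likelihood estimator
by $o_p(n^{-1/2})$. A single descent inequality shows that the
iterates approach the maximum likelihood estimator geometrically, with
constants free of the sample size and the initial value. The proof
uses only elementary convexity, dominated convergence, and the ordinary
law of large numbers. It also strengthens the theorem: the information
dominance condition is unnecessary, and a constant multiple of $\log n$
iterations suffices from every initial value.
\end{abstract}

\section{Introduction}

\subsection{Motivation and Main Contributions}

When a multinomial logit (MNL) model has thousands of choices, its
maximum likelihood estimator (MLE) $\mle$ is expensive to compute,
because the normalizing constant ties all the coefficients together.
\citet{fos}, henceforth FOS, propose an iterative distributed computing
(IDC) estimator that avoids this cost. Each iteration holds the
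normalizing constants at their current values and runs a separate
Poisson regression for every choice.

The main result of FOS is their Theorem 4.4.\footnote{Numbered results
of FOS refer to the version dated August 31, 2026.} Under regularity
conditions and an information dominance condition, the estimator
obtained from $n$ observations after $S_n$ iterations satisfies
\begin{equation}
\idc{S_n}-\mle=o_p(n^{-1/2})\label{eq:goal}
\end{equation}
in two cases: (i) the initial estimator is consistent and
$\log n=o(S_n)$; (ii) the initial estimator is arbitrary and
$S_n>n^{\delta}$ for some $\delta>0$. The IDC estimator is therefore
asymptotically efficient.

Their proof, the only one we know, rests on seven lemmas (4.1, 4.2,
B.1, B.2, and B.4--B.6) and two consistency theorems. It constructs a
population version of the update map and identifies its fixed point.
Uniform laws of large numbers and the maximum theorem give consistency
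of the iterates. The implicit function theorem and information
dominance then make the sample map a local contraction. Finally, two
Taylor expansions match the influence functions of the two estimators.

Our first and main contribution is a direct proof of \eqref{eq:goal}.
Let $\Delta_n(\theta)$ be the amount by which the average
log-likelihood at $\theta$ falls short of its maximum. An IDC iteration
minimizes an upper bound on the change in $\Delta_n$. Evaluating that
bound at one trial point, a short step from the current iterate toward
$\mle$, gives
\[
\Delta_n(\idc{s+1})\le\Delta_n(\idc{s})
-\tfrac{t}{2}\min\{\Delta_n(\idc{s}),\gamma\}
\]
for constants $t,\gamma>0$. The shortfall drops below $\gamma$ within a
fixed number of iterations and decays geometrically afterward. We need
no population map, derivative of the update, uniform law of large
numbers, or influence function. Consistency of the iterates is a
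by-product.

Our second contribution is a stronger conclusion from fewer
assumptions. We keep the regularity conditions of FOS as they are and
drop information dominance, which can fail even in a binary logit model
with a binary covariate. We also replace their two cases by the single
weaker requirement $S_n\ge\kappa\log n$ for a constant $\kappa$.

\subsection{Related Literature}

\paragraph{Iterative Estimators}
FOS build on the multinomial-Poisson transformation of \citet{baker}
and the distributed estimator of \citet{taddy}. Their contraction
argument is in the tradition of \citet{ppr} and \citet{ds}. We instead
bound the distance from an iterate to the estimator it targets, a point
of view developed by \citet{robinson}. One step of our proof is adapted
from FOS: as in the proof of their Theorem 4.3, we handle the early
iterations by summing the one-step decreases.

\paragraph{Numerical Algorithms}
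The upper bound minimized by the IDC algorithm is the log-concavity
bound that \citet{gy} use to fit regularized MNL models in parallel.
The device of evaluating an upper bound on the segment from the current
iterate to the optimum comes from \citet{nesterov}.
\citet[Proposition 2.2]{mairal} uses it to prove geometric convergence
of general majorization-minimization algorithms, and his argument is
the closest to ours. \citet{bt} and \citet{both} obtain related rates
for alternating minimization. These rates depend on a Lipschitz
constant for a gradient, and under the assumptions of FOS such a
constant need not stay bounded as $n$ grows; see Section
\ref{sec:properties}. We modify the trial point so that smoothness is
needed only near the MLE. No result from these papers, or from FOS, is
assumed in our proofs.

\paragraph{Organization of the rest of this paper}
Sections \ref{sec:mnl} and \ref{sec:idc} set out the model and the
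estimator. Section \ref{sec:theory} states the results, and Section
\ref{sec:conclusion} concludes. Appendix \ref{app:notation} records
a few elementary formulas, and Appendix \ref{app:proofs} contains the
proofs.

\paragraph{Notations}
We write $\En$ for the average over individuals $i=1,\ldots,n$, and we
suppress $i$ where possible. The symbol $\|\cdot\|$ stands for the
Euclidean norm of a vector and the spectral norm of a matrix. A
statement holds \emph{eventually} if, with probability one, it holds
for all sufficiently large $n$. \emph{Constants} are nonrandom and
depend only on the parameter space and the distribution of one
observation.

\section{Multinomial Logistic Regression}\label{sec:mnl}

An observation consists of covariates $X\in\mathbb{R}^p$, which include
a constant, and counts $C=(C_1,\ldots,C_d)'$ on $d\ge2$ choices, with
total $M=\sum_kC_k\ge1$. Both $p$ and $d$ are fixed. We normalize
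$\theta_d=0$ and collect the free parameters in
$\theta=(\theta_1',\ldots,\theta_{d-1}')'\in\Theta=\prod_{k<d}\Theta_k$.
Define
\[
\ell(\theta)\equiv\log\sum_{k=1}^de^{X'\theta_k},\qquad
\pi_k(\theta)\equiv e^{X'\theta_k-\ell(\theta)},\qquad
Y\equiv(C_1X',\ldots,C_{d-1}X')'.
\]
The random function $\ell$ is convex by \eqref{eq:hess}, and it is
nonnegative because $\theta_d=0$. Given $(X,M)$, the vector $C$ is
multinomial with $M$ trials and probabilities
$\pi_1(\ts),\ldots,\pi_d(\ts)$.

\subsection{Maximum Likelihood Estimation}

Up to a term free of $\theta$, the negative average log-likelihood is
\[
F_n(\theta)\equiv\En[M\ell(\theta)-Y'\theta].
\]
The MLE $\mle$ minimizes $F_n$ over $\Theta$, and
$\Delta_n(\theta)\equiv F_n(\theta)-F_n(\mle)$. Let $L(\theta)$ be the
probability limit of $-F_n(\theta)$. Our three assumptions are those of
FOS and carry the same numbers.

\begin{assumption}\label{a:id}
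(i) For every $\varepsilon>0$,
$\sup\{L(\theta):\theta\in\Theta,\ \|\theta-\ts\|\ge\varepsilon\}<L(\ts)$.
(ii) $\ts$ is an interior point of $\Theta$.
\end{assumption}

\subsection{Multinomial-Poisson Transformation}

The transformation attaches an effect $\mu_i$ to each individual and
works with the Poisson criterion
\[
Q_n(\theta,\mu)\equiv\frac1n\sum_{i=1}^n\sum_{k=1}^d
\left[e^{X_i'\theta_k+\mu_i}-C_{i,k}(X_i'\theta_k+\mu_i)\right].
\]
For fixed $\theta$, the minimizer $\overline{\mu}_n(\theta)$ has entries
$\log M_i-\ell_i(\theta)$. For fixed $\mu$, the criterion separates into
one Poisson regression per choice.

\section{Iterative Distributed Computing Estimator}\label{sec:idc}

Starting from $\idc{0}$, the IDC algorithm alternates between these two
minimizations:
\[
\idc{s+1}\in\arg\min_{\theta\in\Theta}
Q_n\big(\theta,\overline{\mu}_n(\idc{s})\big),\qquad s=0,1,\ldots.
\]
Our results hold however ties are broken. Define
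\begin{equation}
G_n(\theta\mid\vartheta)\equiv
\En\left[M\big(e^{\ell(\theta)-\ell(\vartheta)}-1\big)
-Y'(\theta-\vartheta)\right].\label{eq:G}
\end{equation}
The next lemma contains all that we use about the algorithm.

\begin{lemma}\label{l:mm}
The iterate $\idc{s+1}$ minimizes $G_n(\cdot\mid\idc{s})$ over $\Theta$.
Moreover, $\Delta_n(\theta)-\Delta_n(\vartheta)\le G_n(\theta\mid\vartheta)$
for all $\theta$ and $\vartheta$.
\end{lemma}

\section{Asymptotic Theory}\label{sec:theory}

The remaining assumptions concern sampling, the parameter space, and
moments.

\begin{assumption}\label{a:iid}
The observations $(C_i,X_i,M_i)$, $i\ge1$, are independent copies of
$(C,X,M)$.
\end{assumption}

\begin{assumption}\label{a:mom}
(i) $\Theta$ is a compact convex set. (ii) $\E[e^{X'\theta_k}]<\infty$
for every $k<d$ and $\theta_k\in\Theta_k$. (iii) $\E[M^2]<\infty$.
\end{assumption}

\subsection{Properties of the IDC Algorithm}\label{sec:properties}

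We begin with two bounds that do not involve the iterates. The
shortfall $\Delta_n$ is at least quadratic, and near the MLE the cost of
replacing $x$ by $e^x-1$, as \eqref{eq:G} does, is at most quadratic.

\begin{lemma}\label{l:bounds}
Under Assumptions \ref{a:id}, \ref{a:iid}, and \ref{a:mom}, we have
$\E\|Y\|<\infty$ and $\mle\to\ts$ almost surely. Moreover, there are
constants $c,r,A>0$ for which the following statements hold eventually.

(i) $\Delta_n(\theta)\ge c\|\theta-\mle\|^2$ for all $\theta\in\Theta$.

(ii) Whenever $\|\theta-\mle\|\le r$ and $0\le t\le1/4$, the variable
$z=\ell(\mle)-\ell(\theta)$ satisfies
\[
\En\left[M(e^{tz}-1-tz)\right]\le At^2\|\theta-\mle\|^2.
\]
\end{lemma}

A step of relative size $t$ toward the MLE thus gains an amount of
order $t$ and costs an amount of order $t^2$. This gives the descent
inequality, which is a fixed-sample statement.

\begin{lemma}\label{l:descent}
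Let $t\equiv\min\{1/4,c/(2A)\}$ and $\gamma\equiv cr^2$. For any sample
satisfying (i) and (ii) of Lemma \ref{l:bounds}, and any
$\vartheta\in\Theta$,
\[
\min_{\theta\in\Theta}G_n(\theta\mid\vartheta)
\le-\frac t2\min\{\Delta_n(\vartheta),\gamma\}.
\]
\end{lemma}

Lemma \ref{l:descent} holds on all of $\Theta$, although Lemma
\ref{l:bounds} (ii) is local. This matters because Assumption
\ref{a:mom} gives no global smoothness bound. For example, it allows
$d=2$, $\Theta=[-1,1]\times[0,1]$, and $X=(1,Z)'$ with $Z\le0$ and
$\E[Z^2]=\infty$. The Hessian of $G_n(\cdot\mid0)-F_n$ at zero is then
$\En[MXX']/4$, which diverges.

Iterating Lemma \ref{l:descent} gives the rate of convergence.

\begin{theorem}[Geometric convergence]\label{t:rate}
Under Assumptions \ref{a:id}, \ref{a:iid}, and \ref{a:mom}, there are
constants $K<\infty$ and $\rho\in(0,1)$ such that, eventually,
\[
\|\idc{s}-\mle\|\le K\rho^s
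\quad\text{for all }s\ge0\text{ and all }\idc{0}\in\Theta.
\]
\end{theorem}

The bound holds for all initial values at once, so the initial
estimator may depend on the data in any way.

\subsection{Consistency of the IDC Estimator}

Theorems 4.2 and 4.3 of FOS now follow. We do not need them in the next
subsection.

\begin{corollary}\label{c:cons}
Let Assumptions \ref{a:id}, \ref{a:iid}, and \ref{a:mom} hold.
(i) If $\idc{0}\stackrel{p}{\to}\ts$, then
$\sup_{s\ge0}\|\idc{s}-\ts\|=o_p(1)$.
(ii) If $S_n\to\infty$, then $\idc{S_n}\stackrel{p}{\to}\ts$ for every
initial estimator.
\end{corollary}

\subsection{Asymptotic Distributions}

Let $\kappa\equiv1/\log(1/\rho)$, with $\rho$ from Theorem
\ref{t:rate}. The following theorem contains Theorem 4.4 of FOS.

\begin{theorem}[Equivalence to the MLE]\label{t:main}
Let Assumptions \ref{a:id}, \ref{a:iid}, and \ref{a:mom} hold. For every
initial estimator, if $S_n\ge\kappa\log n$ for all large $n$, then
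\[
\idc{S_n}-\mle=O(n^{-1})\quad\text{almost surely}.
\]
In particular, $\idc{S_n}-\mle=o_p(n^{-1/2})$ if (i) $\log n=o(S_n)$, or
(ii) $S_n>n^{\delta}$ for some $\delta>0$.
\end{theorem}

Efficiency follows from the usual limit theory for the MLE. Let
$\mathcal{I}(\ts)\equiv\E[M\nabla^2\ell(\ts)]$ be the Fisher information
matrix.

\begin{corollary}\label{c:normal}
Under the conditions of Theorem \ref{t:main},
$\sqrt n(\idc{S_n}-\ts)\stackrel{d}{\to}\mathcal{N}(0,\mathcal{I}^{-1}(\ts))$.
\end{corollary}

Dropping information dominance enlarges the class of models covered.
That condition, Assumption 4.3 of FOS, reads $\|J\|<1$, where in our
notation
\[
J\equiv(\mathcal{I}(\ts)+R)^{-1}R,\qquad
R\equiv\E[M\nabla\ell(\ts)\nabla\ell(\ts)'].
\]
As with the rate matrix of the EM algorithm \citep{dlr}, the eigenvalues
of $J$ lie in $[0,1)$, because $\mathcal{I}(\ts)$ is positive definite
and $R$ is positive semidefinite. Its norm, however, can exceed one.
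Take $d=2$, $M=1$, $\Theta=[-5,5]^2$, $\ts=(-\log3,4\log3)'$, and
$X=(1,Z)'$ with $Z$ uniform on $\{0,1/2\}$. Our assumptions hold, and
$\pi_1=\pi_1(\ts)$ takes the values $1/4$ and $3/4$. Hence
\[
J=\E[\pi_1XX']^{-1}\E[\pi_1^2XX']
=\begin{pmatrix}1/4&0\\1&3/4\end{pmatrix},
\]
and the second row shows that $\|J\|\ge5/4$.

\section{Conclusion}\label{sec:conclusion}

Each IDC iteration minimizes an upper bound on the negative
log-likelihood, so it lowers that bound at least as much as a short
step toward the MLE would. This comparison proves that the estimator is
asymptotically equivalent to the MLE after $O(\log n)$ iterations, from
any initial value and without information dominance. Like FOS, we hold
the number of choices fixed, and our constants depend on it. We have
not revisited their bootstrap procedure or their constrained and
penalized estimators.

\begin{appendices}

\section{Notations and Equalities}\label{app:notation}

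For $h=(h_1',\ldots,h_{d-1}')'$ and $h_d=0$, differentiation gives
\begin{align}
\nabla\ell(\theta)&=\big(\pi_1(\theta)X',\ldots,\pi_{d-1}(\theta)X'\big)',
\label{eq:grad}\\
h'\nabla^2\ell(\theta)h&=\sum_{1\le j<k\le d}
\pi_j(\theta)\pi_k(\theta)(X'h_j-X'h_k)^2.\label{eq:hess}
\end{align}
The right side of \eqref{eq:hess} is the variance of $X'h_k$ when $k$ is
drawn with probabilities $\pi_k(\theta)$. The multinomial mean and
covariance give
\begin{equation}
\E[Y\mid X,M]=M\nabla\ell(\ts),\qquad
\operatorname{Var}(Y\mid X,M)=M\nabla^2\ell(\ts).\label{eq:score}
\end{equation}
By Taylor's theorem,
\begin{equation}
0\le e^x-1-x\le\tfrac12x^2e^{|x|}\quad\text{for all }x\in\mathbb{R}.
\label{eq:exp}
\end{equation}

\section{Proofs}\label{app:proofs}

\paragraph{Proof of Lemma \ref{l:mm}:}
Substituting $\mu_i=\log M_i-\ell_i(\vartheta)$ into $Q_n$ shows that
$Q_n(\theta,\overline{\mu}_n(\vartheta))-G_n(\theta\mid\vartheta)$ is
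free of $\theta$. This proves the first claim. The second follows from
$x\le e^x-1$ with $x=\ell(\theta)-\ell(\vartheta)$.\qed

\paragraph{Proof of Lemma \ref{l:bounds}:}
Choose $r>0$ so that $\Theta$ contains the cube with center $\ts$ and
half-width $3r$, and let $W$ be the maximum of $\ell$ on this cube. By
convexity, the maximum is attained at one of the finitely many
vertices, so $\E[e^W]<\infty$ by Assumption \ref{a:mom} (ii). The
Cauchy--Schwarz inequality then gives $\E[Me^{W/2}]<\infty$.

Let $B$ be the closed ball with center $\ts$ and radius $2r$. For
$\theta\in B$ and any unit vector $u$, convexity and $\ell\ge0$ give
$r\nabla\ell(\theta)'u\le\ell(\theta+ru)-\ell(\theta)\le W$. We obtain
the classical Lipschitz bound for a bounded convex function:
\begin{equation}
\|\nabla\ell(\theta)\|\le W/r\quad\text{for }\theta\in B.\label{eq:lip}
\end{equation}
In particular, by \eqref{eq:grad},
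$\E\|Y\|\le\sum_{k<d}\E[M\pi_k(\ts)\|X\|]\le d\,\E[MW]/r<\infty$.

For part (i), let
$\omega\equiv(1+\|X\|^2)^{-1}\min_{\theta\in\Theta,\,k<d}
\pi_k(\theta)\pi_d(\theta)$, which is positive by compactness. Keeping
only the pairs that involve choice $d$ in \eqref{eq:hess}, and using
$M\ge1$, we have
\[
h'\nabla^2F_n(\theta)h\ge\sum_{k<d}h_k'\En[\omega XX']h_k
\quad\text{for all }\theta\in\Theta.
\]
The matrix $\omega XX'$ is bounded, and its mean is positive definite.
Indeed, if $X'a=0$ almost surely for some $a\ne0$, adding a small
multiple of $a$ to $\ts_1$ would leave $L$ unchanged, contrary to
Assumption \ref{a:id}. Let $3c$ be the smallest eigenvalue of
$\E[\omega XX']$. By the law of large numbers, that of
$\En[\omega XX']$ eventually exceeds $2c$, and then
\begin{equation}
F_n(\theta)\ge F_n(\vartheta)+\nabla F_n(\vartheta)'(\theta-\vartheta)
+c\|\theta-\vartheta\|^2\quad\text{for all }\theta,\vartheta\in\Theta.
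\label{eq:sc}
\end{equation}
Since $\mle$ minimizes $F_n$ over a convex set,
$\nabla F_n(\mle)'(\theta-\mle)\ge0$ on $\Theta$. Taking
$\vartheta=\mle$ in \eqref{eq:sc} proves (i).

Taking instead $(\theta,\vartheta)=(\mle,\ts)$ gives
$c\|\mle-\ts\|\le\|\nabla F_n(\ts)\|$. By \eqref{eq:score},
$\nabla F_n(\ts)=\En[M\nabla\ell(\ts)-Y]$ is an average of i.i.d.\
integrable terms with mean zero. Hence $\mle\to\ts$ almost surely.

For part (ii), eventually $\|\mle-\ts\|\le r$, so both $\mle$ and
$\theta$ lie in $B$. Then \eqref{eq:lip} gives
$|z|\le W\|\theta-\mle\|/r\le W$. By \eqref{eq:exp} and
$W^2\le32e^{W/4}$,
\[
e^{tz}-1-tz\le\frac{t^2\|\theta-\mle\|^2}{2r^2}W^2e^{W/4}
\le\frac{16e^{W/2}}{r^2}\,t^2\|\theta-\mle\|^2.
\]
Multiply by $M$ and average. The law of large numbers for $Me^{W/2}$
proves (ii) with $A\equiv1+16r^{-2}\E[Me^{W/2}]$.\qed

\paragraph{Proof of Lemma \ref{l:descent}:}
By continuity, there is a point $\xi=\mle+\lambda(\vartheta-\mle)$, with
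$0\le\lambda\le1$, such that
$\Delta_n(\xi)=\min\{\Delta_n(\vartheta),\gamma\}$. Let
\[
h\equiv\mle-\xi=\lambda(\mle-\vartheta),\qquad
z\equiv\ell(\mle)-\ell(\xi).
\]
Lemma \ref{l:bounds} (i) gives $c\|h\|^2\le\Delta_n(\xi)\le cr^2$, so
Lemma \ref{l:bounds} (ii) applies at $\xi$. Our trial point is
$\vartheta+th$, which lies between $\vartheta$ and $\mle$ and hence in
$\Theta$. Using the convexity of $\ell$ first at $\vartheta+th$ and then
at $\xi$, we have
\[
\ell(\vartheta+th)-\ell(\vartheta)
\le t\lambda\big[\ell(\mle)-\ell(\vartheta)\big]\le tz.
\]
Since $\En[Mz-Y'h]=-\Delta_n(\xi)$, it follows that
\begin{align*}
G_n(\vartheta+th\mid\vartheta)
&\le\En\left[M(e^{tz}-1)-tY'h\right]\\
&=-t\Delta_n(\xi)+\En\left[M(e^{tz}-1-tz)\right]\\
&\le-t\Delta_n(\xi)+At^2\|h\|^2\le-\tfrac t2\Delta_n(\xi).
\end{align*}
The last step uses $At\le c/2$ and $c\|h\|^2\le\Delta_n(\xi)$.\qed

\paragraph{Proof of Theorem \ref{t:rate}:}
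Let $D$ be the diameter of $\Theta$, and let
$V\equiv\max_{\theta\in\Theta}\ell(\theta)$, a finite random variable.
By dominated convergence, we can fix an integer $N\ge1$ such that
\begin{equation}
\E\big[M\min\{1,V/N\}+D\|Y\|/N\big]<t\gamma/2.\label{eq:N}
\end{equation}
Eventually, \eqref{eq:N} holds with $\En$ in place of $\E$, and both
parts of Lemma \ref{l:bounds} hold. Fix such a sample and any
$\idc{0}\in\Theta$. Write $a_s\equiv\Delta_n(\idc{s})$. Lemmas
\ref{l:mm} and \ref{l:descent} give
\begin{equation}
a_s-a_{s+1}\ge-G_n(\idc{s+1}\mid\idc{s})
\ge\tfrac t2\min\{a_s,\gamma\},\label{eq:rec}
\end{equation}
so $a_s$ is nonincreasing.

Since $1-e^x\le\min\{1,-x\}$ and $0\le\ell\le V$ on $\Theta$, every
observation satisfies
\[
\sum_{s=0}^{N-1}\Big(1-e^{\ell(\idc{s+1})-\ell(\idc{s})}\Big)
\le\min\big\{N,\ \ell(\idc{0})-\ell(\idc{N})\big\}\le\min\{N,V\}.
\]
Sum the second inequality in \eqref{eq:rec} over $s<N$. The linear terms
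in \eqref{eq:G} telescope, and we obtain
\[
\frac{Nt}{2}\min\{a_N,\gamma\}
\le\En\big[M\min\{N,V\}+D\|Y\|\big]<\frac{Nt}{2}\gamma.
\]
Thus $a_N<\gamma$, and \eqref{eq:rec} gives
$a_s\le(1-t/2)^{s-N}\gamma$ for $s\ge N$.

Let $\rho\equiv(1-t/2)^{1/2}$. By Lemma \ref{l:bounds} (i) and
$\gamma=cr^2$, we have $\|\idc{s}-\mle\|\le r\rho^{s-N}$ for $s\ge N$.
For $s<N$, the distance is at most $D$. Since $r\le D$, the theorem
holds with $K\equiv D\rho^{-N}$.\qed

\paragraph{Proof of Corollary \ref{c:cons}:}
In part (i), both $\idc{0}$ and $\mle$ lie in $B$ with probability
approaching one. Lemma \ref{l:bounds} (i), \eqref{eq:rec}, and
\eqref{eq:lip} then give
\[
c\sup_{s\ge0}\|\idc{s}-\mle\|^2\le\Delta_n(\idc{0})
\le\En\big[MW/r+\|Y\|\big]\,\|\idc{0}-\mle\|=o_p(1).
\]
In part (ii), Theorem \ref{t:rate}, applied from $\idc{1}\in\Theta$,
gives $\idc{S_n}-\mle\to0$ almost surely. Both claims follow because
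$\mle\to\ts$ almost surely.\qed

\paragraph{Proof of Theorem \ref{t:main}:}
Whatever the initial value, $\idc{1}\in\Theta$. Theorem \ref{t:rate}
therefore gives, eventually,
\[
\|\idc{S_n}-\mle\|\le K\rho^{S_n-1}\le K\rho^{\kappa\log n-1}
=\frac{K}{\rho n}.
\]
Each of (i) and (ii) implies that $S_n\ge\kappa\log n$ for all large
$n$.\qed

\paragraph{Proof of Corollary \ref{c:normal}:}
By Theorem \ref{t:main}, it suffices to treat $\mle$. The argument is
the textbook one \citep[Section 3]{nm}; we include it to show that no
further moment condition is needed.

For $\theta\in B$ and $k<d$, moving $\theta_k$ a distance $r$ in the
direction of $X$ shows that $X'\theta_k+r\|X\|\le W$. Hence
$\pi_k(\theta)\le\pi_k(\theta)^{1/2}\le e^{(W-r\|X\|)/2}$. Bounding the
variance in \eqref{eq:hess} by the second moment gives
\[
\|\nabla^2\ell(\theta)\|\le\|X\|^2\max_{k<d}\pi_k(\theta)
\le8r^{-2}e^{W/2}\quad\text{for }\theta\in B.
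\]
Thus $M\nabla^2\ell$ has an integrable envelope on $B$. In particular,
$\mathcal{I}(\ts)$ is finite and equals $-\nabla^2L(\ts)$. It is positive
definite by the Hessian bound in the proof of Lemma \ref{l:bounds} (i).

Eventually $\mle$ is interior, so $0=\nabla F_n(\ts)+H_n(\mle-\ts)$,
where $H_n$ is the average of $\nabla^2F_n$ along the segment from $\ts$
to $\mle$. For each $\varepsilon\in(0,2r]$, eventually
\[
\|H_n-\nabla^2F_n(\ts)\|\le\En\Big[M\sup_{\|\theta-\ts\|\le\varepsilon}
\|\nabla^2\ell(\theta)-\nabla^2\ell(\ts)\|\Big].
\]
The right side converges to its mean, which vanishes as
$\varepsilon\to0$ by dominated convergence. Therefore
$H_n\to\mathcal{I}(\ts)$ almost surely. By \eqref{eq:score} and the
central limit theorem,
$\sqrt n\,\nabla F_n(\ts)\stackrel{d}{\to}\mathcal{N}(0,\mathcal{I}(\ts))$.
Slutsky's theorem completes the proof.\qed

\end{appendices}

\end{document}
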